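\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem*{rem}{Remark}
\newcommand{\MSPE}{\mathrm{MSPE}}
\DeclareMathOperator{\tr}{trace}

\title{A Short Proof of the Nominal Error Bound\\ for Stochastic Kriging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic kriging predicts the mean output of a noisy simulation from replicated runs at a limited number of inputs. Wang and Haaland bounded its mean squared prediction error in a way that shows how an experimental design should trade space-filling against replication. Here, we prove their theorem in one chain of scalar inequalities, by comparing the kriging predictor with a multiple of a single sample mean. The comparison is classical; our observation is that it contains their theorem. No spectral estimate for the covariance matrix is needed, two hypotheses can be dropped, and the chain passes through a sharper bound, which is attained for every number of design points. The same completion of a square also shortens their analysis of parameter estimation error.
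\end{abstract}

\section{Introduction}\label{intro}

A simulation that is slow to run is often replaced by an \emph{emulator}, a cheap predictor fitted to a modest number of runs. When the output is random, the experimenter can spend each run either on a new input or on repeating an old one. The stochastic kriging model of \citet{ankenman}, in which a Gaussian process is observed with independent noise, is a standard setting for this choice.

\citet{wang} study the choice by splitting the emulator's error into four parts. The basic part is the \emph{nominal} error, which remains when parameters are known and arithmetic is exact. Their Theorem 3.1 bounds it through the covariance with one design point and the largest noise variance of a sample mean. This theorem is the source of their central design principle, that small fill distance should be balanced with replication, and we regard it as their main result. It extends the noiseless bound of \citet{haaland}.

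The only proof of the theorem known to us is the original one, which has four stages. The quadratic form in the inverse covariance matrix is recentered at a column of that matrix. The remainder is estimated through the largest eigenvalue, and all but one of its coordinates are discarded. The eigenvalue is bounded by subadditivity and Gershgorin's theorem. Finally, an auxiliary quadratic in the noise variance is shown to be increasing. The last stage uses two hypotheses: the covariance is non-negative, and the number of design points is large enough relative to the noise.

A more direct way to bound prediction error has long been used elsewhere. \citet{wu} bound the kriging function in scattered data interpolation by inserting convenient weights in place of the optimal ones. \citet{williams} bound the posterior variance by keeping only the nearest observation, for isotropic covariance and constant noise variance. \citet{lederer} review this one-point bound and extend it to the observations in a ball, and \citet{bachoc} use the nearest neighbor predictor in a consistency proof.

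Here, we show that the theorem of Wang and Haaland is the one-point bound with one denominator enlarged. Neither trial weights nor the one-point bound is new. Our contribution is this identification, which we have not seen recorded, and the resulting self-contained proof. It needs no matrix recentering, no eigenvalue estimate and no auxiliary function, and so neither of the two hypotheses.

Section \ref{prelim} gives the model and the one identity we use. Section \ref{nominal} states the theorem, followed by its design consequences and an example of equality. Section \ref{param}, which the main result does not depend on, applies the same identity to parameter estimation. Section \ref{discussion} notes limitations. Proofs are in the Appendix. Theorem and equation numbers for \citet{wang} refer to the arXiv version.

\section{Preliminaries}\label{prelim}

\subsection{Stochastic Kriging Model}\label{model}

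Let $f$ be a mean zero Gaussian process on $\Omega\subset\mathbb{R}^d$ with a bounded, positive definite covariance function $\Psi$. A run at $x$ returns $f(x)+\epsilon(x)$, where $\epsilon(x)\sim N(0,\sigma_\tau^2(x))$ is independent of $f$ and of the noise in other runs. The design has distinct points $\bar X=(x_1,\ldots,x_n)$, with $k_i\geqslant1$ runs at $x_i$. The vector of sample means $\bar Y=(\bar y(x_1),\ldots,\bar y(x_n))^T$ has the positive definite covariance matrix
\[
A=\Psi(\bar X,\bar X)+\bar\Sigma_\epsilon,\qquad
\bar\Sigma_\epsilon=\mathrm{diag}\{\sigma_\tau^2(x_1)/k_1,\ldots,\sigma_\tau^2(x_n)/k_n\}.
\]
For $x\in\Omega$, write $\psi=\Psi(\bar X,x)$. The stochastic kriging predictor of $f(x)$ is $\psi^TA^{-1}\bar Y$, and the nominal error is its mean squared prediction error,
\[
\MSPE(x)=\Psi(x,x)-\psi^TA^{-1}\psi .
\]
We abbreviate
\[
M=\sup_{u,v\in\Omega}\Psi(u,v),\qquad
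\lambda=\lambda_{\max}(\bar\Sigma_\epsilon)=\max_i\sigma_\tau^2(x_i)/k_i .
\]

\subsection{Trial Weights}

For a positive definite matrix $G$ and vectors $g$ and $z$, multiplying out the right-hand side shows that
\begin{equation}\label{square}
g^TG^{-1}g-(2z^Tg-z^TGz)=(z-G^{-1}g)^TG(z-G^{-1}g).
\end{equation}
This quantity is non-negative. Taking $G=A$ and $g=\psi$ gives
\begin{equation}\label{trial}
\MSPE(x)\leqslant\Psi(x,x)-2z^T\psi+z^TAz\qquad\text{for every } z\in\mathbb{R}^n.
\end{equation}
The right-hand side is $\mathbb{E}\{f(x)-z^T\bar Y\}^2$, so \eqref{trial} is the familiar fact that no linear predictor improves on kriging.

\section{Nominal Error}\label{nominal}

The simplest competitor to kriging is a multiple of one sample mean $\bar y(x_i)$. It yields the following theorem, which is proved in Appendix \ref{proofNominal}.

\begin{theorem}\label{nominalThm}
In the model of Section \ref{model}, for every $x\in\Omega$ and every design point $x_i$,
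\begin{align}
\MSPE(x)&\leqslant\Psi(x,x)-\frac{\Psi(x_i,x)^2}{\Psi(x_i,x_i)+\lambda}\label{onePoint}\\
&\leqslant\Psi(x,x)-2\Psi(x_i,x)+\Psi(x_i,x_i)
-\frac{(\Psi(x_i,x)-\Psi(x_i,x_i))^2}{nM+\lambda}\nonumber\\
&\qquad+\frac{\lambda\{nM+2(\Psi(x_i,x)-\Psi(x_i,x_i))\}}{nM+\lambda}.\label{WH}
\end{align}
\end{theorem}

Bound \eqref{WH} is exactly the conclusion of Theorem 3.1 of \citet{wang}, who assume in addition that $\Psi\geqslant0$ and $(n-2)M>\lambda$. Bound \eqref{onePoint} is the one-point bound of \citet{williams}, written for general covariance and unequal noise. The noiseless case $\lambda=0$ is included.

\begin{rem}
The extra hypotheses disappear because of the order of the steps. Both proofs must replace the noise variance of $\bar y(x_i)$ by $\lambda$. The original does so last, when the bound is a concave quadratic in that variance and need not be increasing. We do so first, when the variance is merely multiplied by a squared weight.
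\end{rem}

\subsection{Stationary and Non-Stationary Models}

Suppose the process has constant variance $\Psi(x,x)=\sigma^2\varphi(0)$, and put $\gamma=\lambda/\sigma^2$. Let $\nu\in[0,\varphi(0)]$ be such that each $x\in\Omega$ has a design point with $\Psi(x_i,x)\geqslant\sigma^2(\varphi(0)-\nu)$. Using that point in \eqref{onePoint} gives
\begin{equation}\label{uniform}
\sup_{x\in\Omega}\frac{\MSPE(x)}{\sigma^2}
\leqslant\varphi(0)-\frac{(\varphi(0)-\nu)^2}{\varphi(0)+\gamma}
=2\nu+\gamma-\frac{(\nu+\gamma)^2}{\varphi(0)+\gamma}.
\end{equation}
The design criterion in equation (9) of \citet{wang}, divided by $\sigma^2$, rearranges to
\[
2\nu+\gamma-\frac{(\nu-\gamma)^2}{n\varphi(0)+\gamma}.
\]
This is at least the right-hand side of \eqref{uniform}, so their uniform bound follows as well.

Both of their covariance models are covered. Let $\varphi$ be non-negative and decreasing. For the stationary model $\Psi(u,v)=\sigma^2\varphi(\|\Theta(u-v)\|_2)$, we may take $\nu=\varphi(0)-\varphi(r)$, where
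\[
r=\sup_{x\in\Omega}\min_i\|\Theta(x-x_i)\|_2
\]
is the fill distance. Their non-stationary model is
\[
\Psi(u,v)=\sigma^2\sum_{j=1}^2\omega_j(u)\omega_j(v)\varphi(\|\Theta_j(u-v)\|_2),
\qquad \omega_j\geqslant0,\quad\omega_1^2+\omega_2^2=1 .
\]
It also has variance $\sigma^2\varphi(0)$, and we may take $\nu=\varphi(0)-\sigma^{-2}\inf_x\max_i\Psi(x_i,x)$.

\begin{rem}
The middle expression in \eqref{uniform} is visibly non-decreasing in both $\nu$ and $\gamma$. Spreading out the distinct inputs lowers $\nu$, and replicating where the sample means are noisiest lowers $\gamma$. This is the balance recommended by Wang and Haaland.
\end{rem}

\subsection{Example Design}

Take $\Omega=[1/2,n+1/2]$, $\Psi(u,v)=\max\{1-|u-v|,0\}$, $x_j=j$ and $\bar\Sigma_\epsilon=\lambda I$. Then $A=(1+\lambda)I$. At $x=1/2$ we have $\psi=(1/2,0,\ldots,0)^T$, so
\[
\MSPE(1/2)=1-\frac{1}{4(1+\lambda)}.
\]
Thus \eqref{onePoint} with $i=1$ and \eqref{uniform} with $\nu=1/2$ are equalities, for every $n$ and $\lambda$. For $n=4$ and $\lambda=1/4$ the error is $4/5$, whereas \eqref{WH} gives $19/17$.

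\section{Parameter Estimation Error}\label{param}

Identity \eqref{square} also handles the matrix estimate behind Theorem 5.1 of \citet{wang}. In that setting $f$ has mean $h(\cdot)^T\beta$ and covariance $\sigma^2\Phi_\rho$. The $m=\sum_ik_i$ individual outputs, at inputs $X$, form a vector
\[
Y\sim N(H\beta,\sigma^2W),\qquad W=\Phi_\rho(X,X)+\Sigma_\gamma .
\]
Here $H$ is the regression matrix and $\Sigma_\gamma$ is the diagonal matrix of noise to process variance ratios, parametrized by $\tau$. We assume that $W$ is positive definite and continuously differentiable in $\xi=(\rho,\tau)$.

The emulator $h(x)^T\beta+\Phi_\rho(x,X)W^{-1}(Y-H\beta)$ does not involve $\sigma^2$, so its gradient in $(\beta,\sigma^2,\xi)$ has the form $g=(c_1,0,c)$. Wang and Haaland approximate the mean squared effect of estimating the parameters by $g^T\mathcal{I}^{-1}g$, where $\mathcal{I}$ is the Fisher information. By the standard Gaussian formula \citep{mardia}, for a direction $z=(u,t,w)$,
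\begin{equation}\label{fisher}
z^T\mathcal{I}z=\frac{(Hu)^TW^{-1}Hu}{\sigma^2}+\frac12\tr(W^{-1}DW^{-1}D),
\qquad D=\frac{t}{\sigma^2}W+\sum_jw_j\frac{\partial W}{\partial\xi_j}.
\end{equation}
Put $\Lambda=m\sup\Phi_\rho+\lambda_{\max}(\Sigma_\gamma)$ and, with $\|\cdot\|_F$ the Frobenius norm,
\[
s_1=\frac{1}{m^2}\min_{\alpha\in\mathbb{R},\,\|w\|_2=1}
\Big\|\alpha W+\sum_jw_j\frac{\partial W}{\partial\xi_j}\Big\|_F^2,
\qquad s_2=\frac{\lambda_{\min}(H^TH)}{m}.
\]
These two quantities come from the argument of Wang and Haaland, who go on to replace them by large sample approximations. The next result is proved in Appendix \ref{proofParam}.

\begin{theorem}\label{paramThm}
If $s_1,s_2>0$, then $\mathcal{I}$ is positive definite and
\begin{equation}\label{paramBound}
g^T\mathcal{I}^{-1}g\leqslant
\frac{\sigma^2\Lambda\|c_1\|_2^2}{ms_2}+\frac{2\Lambda^2\|c\|_2^2}{m^2s_1}.
\end{equation}
\end{theorem}

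The proof avoids the block inversion, Kronecker products and second eigenvalue estimate of the original. One constant differs: their displayed bound has $\sigma^4$ where \eqref{paramBound} has $2$, and we do not claim that version. The $2$ comes from the factor $1/2$ in \eqref{fisher}. With $s_1$ defined from $W$, a factor $\sigma^4$ would not respect a change of units. Rescaling the output by $\kappa$ multiplies $g^T\mathcal{I}^{-1}g$ by $\kappa^2$, but multiplies $\sigma^4\|c\|_2^2$ by $\kappa^6$.

\section{Discussion}\label{discussion}

The nominal error bound of Wang and Haaland follows from the fact that kriging does at least as well as a rescaled sample mean. The factor $n$ in their bound carries no information about the other design points, since it enters only when a denominator is enlarged. For choosing a design, \eqref{uniform} needs the same quantities $\nu$ and $\gamma$ as their criterion and is never the weaker bound.

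The argument has limits. A one-point comparison ignores the averaging of noise across nearby inputs, so with $\lambda>0$ fixed, \eqref{uniform} does not vanish as the design becomes dense. Bounds that use many neighbors, such as those of \citet{lederer}, address this. Like the original theorem, Theorem \ref{nominalThm} concerns a process with known mean. Theorem \ref{paramThm} bounds the information-based approximation to parameter estimation error and does not assess the accuracy of that approximation. The two floating point bounds of \citet{wang} are separate results, which we have not treated.

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Theorem \ref{nominalThm}}\label{proofNominal}

Write $v=\Psi(x,x)$, $a=\Psi(x_i,x_i)$, $b=\Psi(x_i,x)$ and $s=a+\lambda$. Since $A_{ii}=a+\sigma_\tau^2(x_i)/k_i$ and $0<a\leqslant M$, we have $0<A_{ii}\leqslant s\leqslant nM+\lambda$. In \eqref{trial}, take $z_i=b/s$ and all other weights zero. Then
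\begin{align*}
\MSPE(x)\leqslant v-\frac{2b^2}{s}+\frac{b^2}{s^2}A_{ii}
\leqslant v-\frac{b^2}{s}
&=v-2b+s-\frac{(b-s)^2}{s}\\
&\leqslant v-2b+s-\frac{(b-s)^2}{nM+\lambda}.
\end{align*}
The expression $v-b^2/s$ is \eqref{onePoint}. Since $(b-s)^2=(b-a)^2-2\lambda(b-a)+\lambda^2$, the last expression equals
\[
v-2b+a-\frac{(b-a)^2}{nM+\lambda}+\frac{\lambda\{nM+2(b-a)\}}{nM+\lambda},
\]
which is \eqref{WH}.\qed

\subsection{Proof of Theorem \ref{paramThm}}\label{proofParam}

The eigenvalues $\mu_j$ of $W$ are positive and at most $\tr\Phi_\rho(X,X)+\lambda_{\max}(\Sigma_\gamma)\leqslant\Lambda$. Writing the symmetric matrix $D$ in an orthonormal eigenbasis of $W$,
\[
\tr(W^{-1}DW^{-1}D)=\sum_{j,l}\frac{D_{jl}^2}{\mu_j\mu_l}
\geqslant\frac{\|D\|_F^2}{\Lambda^2}\geqslant\frac{m^2s_1\|w\|_2^2}{\Lambda^2}.
\]
Likewise $(Hu)^TW^{-1}Hu\geqslant ms_2\|u\|_2^2/\Lambda$. Hence \eqref{fisher} gives
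\[
z^T\mathcal{I}z\geqslant p\|u\|_2^2+q\|w\|_2^2,\qquad
p=\frac{ms_2}{\sigma^2\Lambda},\quad q=\frac{m^2s_1}{2\Lambda^2}.
\]
When $u$ and $w$ vanish, $z^T\mathcal{I}z=mt^2/(2\sigma^4)$, so $\mathcal{I}$ is positive definite. Now take $z=(u,t,w)=\mathcal{I}^{-1}g$. By \eqref{square}, applied with $G=pI$ and with $G=qI$,
\begin{align*}
g^T\mathcal{I}^{-1}g=2z^Tg-z^T\mathcal{I}z
&\leqslant(2u^Tc_1-p\|u\|_2^2)+(2w^Tc-q\|w\|_2^2)\\
&\leqslant\|c_1\|_2^2/p+\|c\|_2^2/q,
\end{align*}
which is \eqref{paramBound}.\qed

\end{document}
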